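\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newdefinition{remark}{Remark}[section]

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bK}{\mathbf K}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\boldsymbol\Upsilon}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bPi}{\boldsymbol\Pi}\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

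\begin{frontmatter}

\title{A direct approach to indefinite linear quadratic control of mean-field backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear quadratic (LQ) control problem for a mean-field backward stochastic differential equation (BSDE) with bounded deterministic coefficients, indefinite weights and a uniformly convex cost. Wang and Zhang bring this problem to a normal form and obtain its two Riccati equations as limits of penalized forward problems. We prove solvability directly, from one a priori matrix inequality and Picard's theorem. The proof requires that the initial $\sigma$-field be nontrivial, as the earlier proof tacitly does, or that the weight $R_{11}$ be nonpositive. An example shows that the assertion can fail otherwise. For the Brownian filtration, $R_{11}\le0$ can always be arranged by an equivalent reformulation. Explicit formulas for the optimal control and the optimal cost therefore follow from uniform convexity for every initial $\sigma$-field. We also give a short proof of the converse Riccati criterion for uniform convexity.
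\end{abstract}

\end{frontmatter}

\section{Introduction}

In a mean-field control problem, the dynamics and the cost depend on the law of the state and the control as well as on their values. The underlying theory of mean-field BSDEs was developed by Buckdahn et al. \cite{BLP2009}. For forward systems with definite weights, Yong \cite{Yong2013} solved the mean-field LQ problem by means of two Riccati equations, one for the fluctuation of the state and one for its mean.

Chen et al. \cite{CLZ1998} showed that a stochastic LQ problem can be well posed although its weights are indefinite. Sufficient conditions for solvability were later found by Yu \cite{Yu2013} through equivalent cost functionals and by Du \cite{Du2015} through subsolutions of the Riccati equation. Sun et al. \cite{SLY2016} proved that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation, and Sun \cite{Sun2017} treated the mean-field case. These works deal with forward systems.

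LQ control of BSDEs with definite weights was solved by Lim and Zhou \cite{LZ2001}, and by Li et al. \cite{LSX2019} in the presence of mean-field terms. Indefinite weights were introduced by Sun et al. \cite{SWX2023}; see \cite{SWX2022} for nonhomogeneous terms and \cite{LYY2025} for partial information. The work closest to ours is that of Wang and Zhang \cite{WZ2024} on the indefinite mean-field problem. Their main result states that, after a normalization, uniform convexity implies the solvability of two coupled Riccati equations, which then give the optimal control and cost \cite[Theorems 3.3 and 3.4]{WZ2024}. They also state a converse \cite[Theorem 4.1]{WZ2024}.

The existence proofs in \cite{SWX2023,WZ2024} have the same structure. One introduces forward problems with a terminal penalty $\lambda$, proves that they are uniformly convex, and invokes the indefinite forward theory to solve their Riccati equations. One then shows that these solutions are positive and increasing in $\lambda$, inverts them, derives bounds uniform in $\lambda$, and lets $\lambda\to\infty$.

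Here we work with the backward Riccati equations alone. A solution on $[t,T]$ produces trajectories whose cost on $[t,T]$ is known exactly. Inserting them into the convexity assumption gives
\begin{equation}\label{eq:idea}
P+PRP\ge cP^2 ,
\end{equation}
where $P$ is the value of the solution at $t$, $R$ is either zero or a weight of the martingale integrand, and $c>0$ does not depend on $t$. This inequality bounds both $P$ and $(I+PR)^{-1}$, so the solution extends by a step of fixed length.

Our contributions are the following.
(i) We prove the solvability theorem without forward problems, comparison theorems or a penalization limit (Theorem \ref{th:main}). No result of LQ theory is quoted. We use only It\^o's formula, Gronwall's inequality, Picard's theorem and the well-posedness of linear SDEs and BSDEs.
(ii) We correct the statement of that theorem. The filtration in \cite{WZ2024} is declared to be Brownian, but the proof of Proposition 3.1 there uses a nonzero $\mathcal F_0$-measurable random vector with mean zero. For nontrivial $\mathcal F_0$ we prove \cite[Theorem 3.3]{WZ2024} in full. For trivial $\mathcal F_0$ it is false as stated (Example 5.1). We show that it holds in this case if $R_{11}\le0$, and that the normalization can always be chosen to make $R_{11}\le0$. Thus every uniformly convex problem of the class is still solved explicitly (Corollary \ref{cor:general}).
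(iii) The identity behind \eqref{eq:idea} also gives the optimal cost (Theorem \ref{th:control}). The converse (Theorem \ref{th:converse}) follows from one explicit perturbation of the solution.

Several ingredients are not new. The optimality system, the decoupling substitution, the normalization (apart from the parameter $\kappa$ below) and the final formulas come from \cite{LZ2001,LSX2019,SWX2023,SWX2022,WZ2024}; we reprove what we use. Continuing a Riccati solution by bounding a cost is a classical idea \cite{Kalman1960}. Testing convexity on controls extended by zero or supported on short intervals is familiar from the forward theory \cite{SLY2016,Sun2017}. The new step is the estimate \eqref{eq:idea}, which is Proposition \ref{prop:key}.

Section 2 sets up the problem and proves two elementary lemmas. Section 3 solves the Riccati equations and the control problem. Section 4 proves the converse, Section 5 contains the examples, and Section 6 concludes.

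\section{Problem formulation and preliminaries}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on a complete probability space, and let $\mathcal F_0$ be a $\sigma$-field that is independent of $W$ and contains the null sets. Put $\mathcal F_t=\mathcal F_0\vee\sigma(W(s):s\le t)$. We call $\mathcal F_0$ \emph{trivial} if all its events have probability $0$ or $1$. We write $\mathcal L^2_{\mathcal F_t}$ for the square integrable $\mathcal F_t$-measurable random vectors and $\mathcal L^2_{\mathbb F}$ for the square integrable progressively measurable processes. For random vectors $\xi,\xi'$ and a process $v$,
\[
\ip{\xi}{\xi'}=\E[\xi^\top\xi'],\qquad \|\xi\|^2=\ip\xi\xi,\qquad \|v\|_2^2=\int\|v(s)\|^2ds ,
\]
where the integral is over the time interval of $v$. Note that the bracket includes the expectation. Matrices carry the operator norm $|\cdot|$. Relations involving measurable coefficients are understood almost everywhere, and $R\gg0$ means $R\ge\delta I$ for some $\delta>0$.

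A bold letter denotes a pair of matrices $\bP=(P,\widetilde P)$, which acts on random vectors by
\[
\bP\xi=P(\xi-\E\xi)+\widetilde P\,\E\xi .
\]
Thus the term $P\xi+\widehat P\,\E\xi$ of \cite{WZ2024} is $\bP\xi$ with $\widetilde P=P+\widehat P$. Sums, products, transposes, inverses and inequalities of pairs are componentwise, and $|\bP|=\max\{|P|,|\widetilde P|\}$. A plain matrix $P$ is identified with $(P,P)$. Since $\xi-\E\xi$ is orthogonal to constants, $\bP^\top$ is the adjoint of $\bP$, and $\bP\ge0$ implies $\ip{\bP\xi}{\xi}\ge0$.

We record two rules. First, let $\bP(\cdot)$ be symmetric and absolutely continuous, and let $dx=b\,ds+\sigma\,dW$ with square integrable data. Since $\E x$ has no martingale part, It\^o's formula gives
\begin{equation}\label{eq:ito}
d(\bP x)=(\dot\bP x+\bP b)\,ds+P\sigma\,dW,\qquad
\frac d{ds}\ip{\bP x}{x}=\ip{\dot\bP x}{x}+2\ip{\bP x}{b}+\ip{P\sigma}{\sigma}.
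\end{equation}
Only the first component $P$ acts on $\sigma$. Second, if $\bD(\cdot)$ is bounded, measurable and symmetric on an interval $\Delta\subset[0,T]$, then
\begin{equation}\label{eq:local}
\int_\Delta\ip{\bD w}{w}\,ds\ge0\ \text{ for all }w\in\mathcal L^2_{\mathbb F}
\quad\Longrightarrow\quad \bD\ge0\ \text{ on }\Delta .
\end{equation}
To see this, take $w(s)=e(s)$ and $w(s)=e(s)W(s)/\sqrt s$ with $e(\cdot)$ deterministic.

The state equation, with $Y,Z$ valued in $\mathbb R^n$, is
\begin{equation}\label{eq:state}
dY=(\bA Y+\bB u+\bC Z+f)\,ds+Z\,dW,\qquad Y(T)=\zeta\in\mathcal L^2_{\mathcal F_T}.
\end{equation}
The control $u$ belongs to $\mathcal U$, the space of $\mathbb R^m$-valued processes in $\mathcal L^2_{\mathbb F}$. The cost functional is
\begin{equation}\label{eq:cost}
J(\zeta;u)=\frac12\Big[\ip{\bG Y(0)+2g}{Y(0)}+\int_0^T L(Y,Z,u)\,ds\Big],\qquad L(\theta)=\ip{\bH\theta+2\rho}{\theta},
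\end{equation}
where
\[
\theta=\begin{pmatrix}Y\\Z\\u\end{pmatrix},\qquad
\bH=\begin{pmatrix}\bQ&\bS_1&\bS_2\\ \bS_1^\top&\bR_{11}&\bR_{12}\\ \bS_2^\top&\bR_{12}^\top&\bR_{22}\end{pmatrix},\qquad
\rho=\begin{pmatrix}q\\ \rho_1\\ \rho_2\end{pmatrix}.
\]

\noindent\textbf{Assumption A1:} $\bA,\bB,\bC$ are deterministic, measurable and bounded, and $f\in\mathcal L^2_{\mathbb F}$.

\noindent\textbf{Assumption A2:} $\bG$ and $\bH(\cdot)$ are deterministic and symmetric, $\bH$ is measurable and bounded, $\rho\in\mathcal L^2_{\mathbb F}$ and $g\in\mathcal L^2_{\mathcal F_0}$.

\noindent\textbf{Problem (BLQ).} Minimize $J(\zeta;u)$ over $u\in\mathcal U$, and find $V(\zeta)=\inf_{u\in\mathcal U}J(\zeta;u)$.

\smallskip
When $f,g,\rho$ vanish, we write $J_0,L_0$ for $J,L$. The letter $M$ denotes constants that depend only on $T$ and on bounds for the coefficients of the equation and the cost at hand.

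We use the standard fact that a linear mean-field SDE or BSDE with bounded coefficients and square integrable data has a unique square integrable adapted solution; see \cite{BLP2009,Yong2013,LSX2019}. The contraction argument applies for any $\mathcal F_0$ as above, since the martingale representation theorem holds for $(\mathcal F_t)$.

\begin{lemma}\label{lem:bsde}
Let A1 hold, $t\le T$ and $\varphi\in\mathcal L^2_{\mathbb F}$. If $dy=(\bA y+\bC z+\varphi)\,ds+z\,dW$ on $[0,t]$ and $y(t)=0$, then
\[
\sup_{s\le t}\|y(s)\|+\|z\|_2\le M\int_0^t\|\varphi\|\,ds .
\]
\end{lemma}

\begin{proof}
Put $y^*=\sup_s\|y(s)\|$. By It\^o's formula and Young's inequality,
\[
\|y(s)\|^2+\frac12\int_s^t\|z\|^2\le M\int_s^t\|y\|^2+2y^*\int_0^t\|\varphi\| .
\]
Gronwall's inequality gives $(y^*)^2+\|z\|_2^2\le My^*\int_0^t\|\varphi\|$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:opt}
Let A1--A2 hold, and let $(Y,Z)$ be the state of $u\in\mathcal U$. Suppose that $X$ satisfies
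\begin{equation}\label{eq:ham}
\left\{\begin{aligned}
&dX=-(\bA^\top X+\bQ Y+\bS_1Z+\bS_2u+q)\,ds\\
&\qquad\quad-(\bC^\top X+\bS_1^\top Y+\bR_{11}Z+\bR_{12}u+\rho_1)\,dW,\qquad X(0)=-\bG Y(0)-g,\\
&\bB^\top X+\bS_2^\top Y+\bR_{12}^\top Z+\bR_{22}u+\rho_2=0 .
\end{aligned}\right.
\end{equation}
Then $J(\zeta;u+v)=J(\zeta;u)+J_0(0;v)$ for all $v\in\mathcal U$.
\end{lemma}

\begin{proof}
Let $(y,z)$ be the state of $v$ for $f=0$, $\zeta=0$, and put $\vartheta=(y,z,v)$. Expanding the cost gives
\[
J(\zeta;u+v)-J(\zeta;u)-J_0(0;v)=-\ip{X(0)}{y(0)}+\int_0^T\ip{\bH\theta+\rho}{\vartheta}\,ds .
\]
By It\^o's formula and \eqref{eq:ham}, $\frac d{ds}\ip Xy=-\ip{\bH\theta+\rho}{\vartheta}$. As $y(T)=0$, the right-hand side vanishes.
\end{proof}

\section{Riccati equations and the optimal control}

The basic hypothesis of this section is uniform convexity.

\smallskip
\noindent\textbf{Assumption A3:} There is $\alpha>0$ such that $J_0(0;u)\ge\alpha\|u\|_2^2$ for all $u\in\mathcal U$.

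\subsection{Reduction of Problem (BLQ)}

As in \cite{WZ2024}, the Riccati equations are written for data in the normal form
\begin{equation}\label{eq:normal}
\bG=0,\qquad\bQ=0,\qquad\bR_{12}=0 .
\end{equation}
For such data we use one further condition, which concerns only the first component of $\bR_{11}$.

\smallskip
\noindent\textbf{Assumption A4:} $\mathcal F_0$ is nontrivial, or $R_{11}\le0$.
\smallskip

Neither condition restricts the class of problems that can be solved.

\begin{proposition}\label{prop:reduce}
Let A1--A3 hold. Then $\bR_{22}\gg0$. Put $\bTh=\bR_{22}^{-1}\bR_{12}^\top$, and let $\bPhi$ solve
\[
\dot\bPhi+\bPhi\bA+\bA^\top\bPhi+\bQ=0,\qquad \bPhi(0)=-(G+\kappa I,\ \widetilde G),
\]
where $\kappa=0$ if $\mathcal F_0$ is nontrivial, and $\kappa$ is sufficiently large otherwise. Define a problem in normal form, with cost $J^\flat$, by keeping $\bA,\bB,\bR_{22},f,g,\rho_2$ and setting
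\begin{gather*}
\bC^\flat=\bC-\bB\bTh,\qquad \bS_1^\flat=\bS_1-\bS_2\bTh+\bPhi\bC^\flat,\qquad \bS_2^\flat=\bS_2+\bPhi\bB,\\
\bR_{11}^\flat=\bR_{11}-\bR_{12}\bTh+\Phi,\qquad q^\flat=q+\bPhi f,\qquad\rho_1^\flat=\rho_1-\bTh^\top\rho_2 .
\end{gather*}
This problem satisfies A1--A4. The map $u\mapsto u^\flat=u+\bTh Z$ is a bijection of $\mathcal U$ that preserves the state, and
\begin{equation}\label{eq:equiv}
J(\zeta;u)=J^\flat(\zeta;u^\flat)-\tfrac12\ip{\bPhi(T)\zeta}{\zeta}.
\end{equation}
\end{proposition}

\begin{proof}
Let $u$ vanish outside an interval of length $h$, and let $(y,z)$ be its state for $f=0$, $\zeta=0$. Lemma \ref{lem:bsde} gives $\sup\|y\|+\|z\|_2\le M\sqrt h\,\|u\|_2$. Hence
\[
2\alpha\|u\|_2^2\le2J_0(0;u)\le\int_0^T\ip{\bR_{22}u}{u}\,ds+M\sqrt h\,\|u\|_2^2 .
\]
Taking $h$ small and using \eqref{eq:local}, we get $\bR_{22}\ge\alpha I$.

The substitution $u=u^\flat-\bTh Z$ turns each state equation into the other, so it is a bijection. To obtain \eqref{eq:equiv}, make this substitution in \eqref{eq:cost} and integrate \eqref{eq:ito} for $\ip{\bPhi Y}{Y}$ over $[0,T]$. Here $\bPhi(0)Y(0)=-\bG Y(0)$ in both cases, because $Y(0)$ is deterministic when $\mathcal F_0$ is trivial. For $f=0$, $\zeta=0$, Lemma \ref{lem:bsde} gives $\|u^\flat\|_2\le M\|u\|_2$, so A3 is inherited. Finally, $\Phi=\Phi|_{\kappa=0}-\kappa U^\top U$, where $\dot U=-UA$ and $U(0)=I$. Since $U^\top U\gg0$, we have $R_{11}^\flat\le0$ for large $\kappa$.
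\end{proof}

\subsection{Decoupling along a local solution}

In this subsection we assume A1--A2, \eqref{eq:normal} and $\bR_{22}\gg0$. For a symmetric pair $\bP=(P,\widetilde P)$ such that $I+P\bR_{11}(s)$ is invertible, put
\begin{gather*}
\bN(s,\bP)=(I+P\bR_{11})^{-1},\qquad \bK(s,\bP)=(I+P\bR_{11})^{-1}P,\\
\bF(s,\bP)=\bA\bP+\bP\bA^\top-(\bC+\bP\bS_1)\bK(\bC+\bP\bS_1)^\top-(\bB+\bP\bS_2)\bR_{22}^{-1}(\bB+\bP\bS_2)^\top .
\end{gather*}
Clearing the inverses shows that
\begin{equation}\label{eq:alg}
\bK=\bK^\top,\qquad \bN=I-\bK\bR_{11},\qquad \bR_{11}\bN=\bN^\top\bR_{11}.
\end{equation}
In particular, $\bF$ is symmetric. The Riccati equations for $\bU=(\Upsilon,\widetilde\Upsilon)$ are
\begin{equation}\label{eq:ric}
\dot\bU=\bF(s,\bU),\qquad\bU(T)=0 .
\end{equation}
In components, these are equations (16) and (17) of \cite{WZ2024}:
\begin{align*}
\dot\Upsilon={}&A\Upsilon+\Upsilon A^\top-(C+\Upsilon S_1)(I+\Upsilon R_{11})^{-1}\Upsilon(C+\Upsilon S_1)^\top
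-(B+\Upsilon S_2)R_{22}^{-1}(B+\Upsilon S_2)^\top,\\
\dot{\widetilde\Upsilon}={}&\widetilde A\widetilde\Upsilon+\widetilde\Upsilon\widetilde A^\top
-(\widetilde C+\widetilde\Upsilon\widetilde S_1)(I+\Upsilon\widetilde R_{11})^{-1}\Upsilon(\widetilde C+\widetilde\Upsilon\widetilde S_1)^\top
-(\widetilde B+\widetilde\Upsilon\widetilde S_2)\widetilde R_{22}^{-1}(\widetilde B+\widetilde\Upsilon\widetilde S_2)^\top .
\end{align*}
Solutions are symmetric and absolutely continuous. We call a solution on $[t,T]$ \emph{regular} if $\bN(s,\bU(s))$ is essentially bounded there.

The Neumann series and the resolvent identity give the following local property of $\bF$.
\begin{itemize}
\item[(L)] For each $\mu>0$ there are $r,k>0$, independent of $s$ and $\bP$, with this property. If $|\bP|\le\mu$ and $|\bN(s,\bP)|\le\mu$, then on the closed ball of symmetric pairs with center $\bP$ and radius $r$, the inverse $\bN(s,\cdot)$ exists and is bounded by $2\mu$, and $\bF(s,\cdot)$ is bounded by $k$ and is $k$-Lipschitz.
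\end{itemize}

Let $\bU$ be a regular solution on $[t,T]$. Evaluate $\bN,\bK$ along $\bU$, and put $\bC_\Upsilon=\bC+\bU\bS_1$ and $\bB_\Upsilon=\bB+\bU\bS_2$. Let $(\eta,\beta)$ solve the linear mean-field BSDE
\begin{equation}\label{eq:eta}
\left\{\begin{aligned}
&d\eta=\big[\bA\eta+\bC_\Upsilon(\bN\beta-\bK a_1)-\bB_\Upsilon\bR_{22}^{-1}a_2+f+\bU q\big]ds+\beta\,dW,\qquad\eta(T)=\zeta,\\
&a_i=\bS_i^\top\eta+\rho_i,\quad i=1,2 .
\end{aligned}\right.
\end{equation}
Given $x\in\mathcal L^2_{\mathcal F_t}$, let $X$ solve the linear mean-field SDE
\begin{equation}\label{eq:X}
dX=-(\bA^\top X+\bS_1Z+\bS_2u+q)\,ds-\Lambda\,dW,\qquad X(t)=x,
\end{equation}
in which $p_1=\bC_\Upsilon^\top X$, $p_2=\bB_\Upsilon^\top X$ and
\begin{equation}\label{eq:feedback}
Z=\bN\beta-\bK(p_1+a_1),\qquad u=-\bR_{22}^{-1}(p_2+a_2),\qquad\Lambda=p_1+a_1+\bR_{11}Z .
\end{equation}
Both equations have bounded coefficients because $\bU$ is regular. By \eqref{eq:alg}, $\Lambda=\bN^\top(p_1+a_1+\bR_{11}\beta)$, which is the form used in \cite{WZ2024}.

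\begin{lemma}\label{lem:dec}
In this setting, put $Y=\bU X+\eta$. Then $(Y,Z,u)$ satisfies \eqref{eq:state} on $[t,T]$, and
\begin{equation}\label{eq:energy}
\int_t^TL(Y,Z,u)\,ds=\ip{\bU(t)x}{x}+\int_t^T\Gamma\,ds,
\end{equation}
where
\[
\Gamma=2\ip q\eta+\ip{\bR_{11}\beta+2a_1}{\bN\beta}-\ip{\bK a_1}{a_1}-\ip{\bR_{22}^{-1}a_2}{a_2}.
\]
\end{lemma}

\begin{proof}
Multiplying the definition of $Z$ by $I+\Upsilon\bR_{11}$ gives $Z=\beta-\Upsilon\Lambda$. By \eqref{eq:ito}, this is the diffusion coefficient of $Y$. By \eqref{eq:ric} and \eqref{eq:feedback}, the sum of $\dot\bU X$ and the drift of $\eta$ is
\[
\bA Y+\bU\bA^\top X+\bC_\Upsilon Z+\bB_\Upsilon u+f+\bU q .
\]
Adding $\bU$ times the drift of $X$ leaves $\bA Y+\bC Z+\bB u+f$. Since $Y(T)=\zeta$, this proves \eqref{eq:state}.

Next, \eqref{eq:ito} and \eqref{eq:ric} give
\[
\frac d{ds}\ip{\bU X}{X}=-\ip{\bK p_1}{p_1}-\ip{\bR_{22}^{-1}p_2}{p_2}-2\ip{Y-\eta}{\bS_1Z+\bS_2u+q}+\ip{\beta-Z}{\Lambda}.
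\]
Add $L(Y,Z,u)$ and insert the definition of $\Lambda$. The terms containing $Y$ and the terms quadratic in $Z$ cancel, leaving
\[
2\ip q\eta+\Big[\ip{\bR_{22}u+2a_2}{u}-\ip{\bR_{22}^{-1}p_2}{p_2}\Big]
+\Big[\ip{\beta}{p_1+a_1}+\ip{\bR_{11}\beta+a_1-p_1}{Z}-\ip{\bK p_1}{p_1}\Big].
\]
By \eqref{eq:feedback}, the first bracket is $-\ip{\bR_{22}^{-1}a_2}{a_2}$. By \eqref{eq:feedback} and \eqref{eq:alg},
\begin{align*}
\ip\beta{p_1+a_1}+\ip{\bR_{11}\beta}{Z}&=\ip{\bR_{11}\beta+p_1+a_1}{\bN\beta},\\
\ip{a_1-p_1}{Z}-\ip{\bK p_1}{p_1}&=\ip{a_1-p_1}{\bN\beta}-\ip{\bK a_1}{a_1}.
\end{align*}
Hence $L+\frac d{ds}\ip{\bU X}{X}=\Gamma$. Integration over $[t,T]$ gives \eqref{eq:energy}.
\end{proof}

\subsection{Solvability of the Riccati equations}

We first explain why \eqref{eq:idea} suffices, and then prove it.

\begin{lemma}\label{lem:matrix}
Let $P,R$ be symmetric matrices with $P+PRP\ge cP^2$, where $c>0$. Then $I+PR$ is invertible, $|(I+PR)^{-1}|\le1+|R|/c$, and $(I+PR)^{-1}P\ge0$.
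\end{lemma}

\begin{proof}
For $e\in\mathbb R^n$ put $v=(I+RP)e$. The hypothesis says that $v^\top Pe\ge c|Pe|^2$. Hence $|Pe|\le|v|/c$ and $|e|=|v-RPe|\le(1+|R|/c)|v|$. So $I+RP$ and its transpose are invertible, with the stated bound. Finally, $v^\top(I+PR)^{-1}Pv=e^\top Pv\ge0$.
\end{proof}

\begin{proposition}\label{prop:key}
Let A1--A4 and \eqref{eq:normal} hold. There are $c,h>0$ such that, for every $t\in(0,T]$ and every regular solution $\bU$ on $[t,T]$, the pair $\bP=\bU(t)$ satisfies
\begin{itemize}
\item[(a)] $P+P\bR_{11}(s)P\ge cP^2$ for a.e. $s\in[(t-h)^+,t]$;
\item[(b)] $\bP\ge c\bP^2$, that is, $0\le\bP\le c^{-1}I$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $f,g,\rho,\zeta$ equal to zero, so that $\eta,\beta,\Gamma$ vanish. Given $x\in\mathcal L^2_{\mathcal F_t}$, extend the control of Lemma \ref{lem:dec} by zero to $[0,t)$, and let $(y,z)$ be its state on $[0,T]$. By uniqueness, $(y,z)=(Y,Z)$ on $[t,T]$. Therefore
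\begin{equation}\label{eq:free}
dy=(\bA y+\bC z)\,ds+z\,dW\ \text{ on }[0,t],\qquad y(t)=\bP x .
\end{equation}
Lemma \ref{lem:bsde} on $[0,T]$ gives $\|\bP x\|\le M\|u\|_2$. With $c=\alpha/M^2$, identity \eqref{eq:energy} and A3 yield
\begin{equation}\label{eq:test}
\int_0^t\ip{2\bS_1^\top y+\bR_{11}z}{z}\,ds+\ip{\bP x}{x}=2J_0(0;u)\ge2c\|\bP x\|^2 .
\end{equation}
Here and below, Lemma \ref{lem:bsde} is applied with the original coefficients $\bA,\bC$. The constants thus depend on neither $t$ nor $\bU$. We make two choices of $x$.

(a) Let $h\le1$, let $w\in\mathcal L^2_{\mathbb F}$ vanish outside $\Delta=[(t-h)^+,t]$, and take $x=\int_0^tw\,dW$. Since $\E x=0$,
\[
\bP x=Px,\qquad\ip{\bP x}{x}=\int_\Delta\ip{Pw}{w}\,ds,\qquad \nu:=\|\bP x\|=\|Pw\|_2 .
\]
The process $y^0(s)=\int_0^sPw\,dW$, $s\le t$, vanishes outside $\Delta$ and satisfies $\|y^0(s)\|\le\nu$. By \eqref{eq:free}, the pair $(y-y^0,z-Pw)$ solves the equation of Lemma \ref{lem:bsde} with $\varphi=\bA y^0+\bC Pw$, and $\int_0^t\|\varphi\|\,ds\le M\sqrt h\,\nu$. Hence, on $[0,t]$,
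\[
\|y\|_2+\|z-Pw\|_2\le M\sqrt h\,\nu .
\]
The integral in \eqref{eq:test} therefore differs from $\int_\Delta\ip{\bR_{11}Pw}{Pw}\,ds$ by at most $M\sqrt h\,\nu^2$. Fix $h$ so that $M\sqrt h\le c$. Then \eqref{eq:test} gives
\[
\int_\Delta\ip{(P+P\bR_{11}P-cP^2)w}{w}\,ds\ge0,
\]
and (a) follows from \eqref{eq:local}.

(b) Take $x\in\mathcal L^2_{\mathcal F_0}$. Then $\bP x$ is $\mathcal F_0$-measurable, so \eqref{eq:free} is solved by $z=0$ and $\dot y=\bA y$. Thus \eqref{eq:test} reads $\ip{\bP x}{x}\ge2c\|\bP x\|^2$. Deterministic $x$ give $\widetilde P\ge c\widetilde P^2$. If some $E\in\mathcal F_0$ has $0<\mathbb P(E)<1$, then the vectors $x=(1_E-\mathbb P(E))e$, $e\in\mathbb R^n$, give $P\ge cP^2$. Otherwise $R_{11}\le0$ by A4, and $P\ge cP^2$ follows from (a).
\end{proof}

\begin{theorem}\label{th:main}
Let A1--A4 and \eqref{eq:normal} hold. Then \eqref{eq:ric} has a unique solution $(\Upsilon,\widetilde\Upsilon)$ on $[0,T]$. The inverses $(I+\Upsilon R_{11})^{-1}$ and $(I+\Upsilon\widetilde R_{11})^{-1}$ exist a.e. and are essentially bounded, and
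\begin{equation}\label{eq:signs}
\Upsilon\ge0,\qquad\widetilde\Upsilon\ge0,\qquad(I+\Upsilon R_{11})^{-1}\Upsilon\ge0,\qquad(I+\Upsilon\widetilde R_{11})^{-1}\Upsilon\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that a regular solution exists on $[t,T]$ with $t>0$, as is trivially the case for $t=T$. Put $\bP=\bU(t)$. Proposition \ref{prop:key} and Lemma \ref{lem:matrix} give
\[
|\bP|\le\mu,\qquad|\bN(s,\bP)|\le\mu\quad\text{for a.e. }s\in[(t-h)^+,t],
\]
where $\mu=1+(1+\sup|\bR_{11}|)/c$. Take $r,k$ from (L) and put $\delta=\min\{h,r/k\}$. Picard's theorem, applied to the integral equation, extends the solution to $[(t-\delta)^+,t]$ with values in the ball of radius $r$ about $\bP$. The extension is regular by (L). Since $\delta$ does not depend on $t$, finitely many steps give a regular solution on $[0,T]$.

If another solution agrees with $\bU$ on $[t,T]$ for some $t>0$, then both lie in that ball just to the left of $t$. They agree there by Gronwall's inequality. This proves uniqueness.

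Proposition \ref{prop:key}(b) and continuity give $\bU\ge0$ on $[0,T]$. For a.e. $s$, part (a) holds for all rational $t\le T$ with $s<t\le s+h$. Letting $t\downarrow s$ gives $\Upsilon+\Upsilon\bR_{11}\Upsilon\ge c\Upsilon^2$ at $s$. The last two inequalities in \eqref{eq:signs} now follow from Lemma \ref{lem:matrix}.
\end{proof}

\begin{remark}
Assumption A4 was used only to obtain $P\ge cP^2$ in Proposition \ref{prop:key}(b). If there are no mean-field terms, the Picard iteration keeps $\Upsilon=\widetilde\Upsilon$, and this inequality is the one proved for $\widetilde P$. So A4 is unnecessary in that case, and the argument also proves the solvability theorem of \cite{SWX2023}.
\end{remark}

\subsection{Optimal control and optimal cost}

\begin{theorem}\label{th:control}
Let A1--A3 and \eqref{eq:normal} hold, and let $\bU$ be a regular solution of \eqref{eq:ric} on $[0,T]$; such a solution exists under A4. Let $(\eta,\beta)$ solve \eqref{eq:eta}, and let $X$ solve \eqref{eq:X} with $t=0$ and $x=-g$. Then the unique optimal control of Problem (BLQ) is
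\[
u^*=-\bR_{22}^{-1}\big[(\bB^\top+\bS_2^\top\bU)X+\bS_2^\top\eta+\rho_2\big].
\]
With $a_i=\bS_i^\top\eta+\rho_i$ and $\bN=(I+\Upsilon\bR_{11})^{-1}$, the optimal cost is
\begin{align*}
V(\zeta)={}&\frac12\ip{g}{2\eta(0)-\bU(0)g}\\
&+\frac12\int_0^T\Big[2\ip q\eta+\ip{\bR_{11}\beta+2a_1}{\bN\beta}-\ip{\bN\Upsilon a_1}{a_1}-\ip{\bR_{22}^{-1}a_2}{a_2}\Big]ds .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dec}, the state of $u^*$ is $(Y,Z)$ with $Y=\bU X+\eta$. Hence
\[
p_1+a_1=\bC^\top X+\bS_1^\top Y+\rho_1,\qquad p_2+a_2=\bB^\top X+\bS_2^\top Y+\rho_2,
\]
so \eqref{eq:X} and \eqref{eq:feedback} imply \eqref{eq:ham}. Lemma \ref{lem:opt} and A3 give $J(\zeta;u^*+v)\ge J(\zeta;u^*)+\alpha\|v\|_2^2$, and $u^*$ is the unique minimizer. By \eqref{eq:energy},
\[
2V(\zeta)=2\ip{g}{\eta(0)-\bU(0)g}+\ip{\bU(0)g}{g}+\int_0^T\Gamma\,ds .\qedhere
\]
\end{proof}

Written in components, these are the formulas of \cite[Theorem 3.4]{WZ2024}. Combining them with Proposition \ref{prop:reduce} and Theorem \ref{th:main} removes both A4 and \eqref{eq:normal}.

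\begin{corollary}\label{cor:general}
Let A1--A3 hold, with $\mathcal F_0$ trivial or not. Then Theorems \ref{th:main} and \ref{th:control} apply to the reduced problem of Proposition \ref{prop:reduce}. Let $u^\flat$, $(Y,Z)$ and $V^\flat(\zeta)$ be its optimal control, state and cost. The original problem has the unique optimal control $u^\flat-\bR_{22}^{-1}\bR_{12}^\top Z$, and $V(\zeta)=V^\flat(\zeta)-\frac12\ip{\bPhi(T)\zeta}{\zeta}$.
\end{corollary}

\section{Sufficiency of the Riccati equations for uniform convexity}

For the converse we complete squares, as in \cite{WZ2024}. Since $\bU$ may be singular, it must be perturbed before it is inverted. A Riccati inequality is enough for this purpose (compare \cite{Du2015}), so the perturbation can be written down explicitly. No condition on $\mathcal F_0$ is needed.

\begin{theorem}\label{th:converse}
Let A1--A2 and \eqref{eq:normal} hold, and let $\bR_{22}\gg0$. If \eqref{eq:ric} has a regular solution on $[0,T]$ satisfying \eqref{eq:signs}, then A3 holds.
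\end{theorem}

\begin{proof}
Let $\mu$ bound $\bU$ and $\bN(s,\bU)$, and take $r,k$ from (L). Put
\[
\varepsilon(s)=re^{-ks},\qquad\bP=\bU+\varepsilon I\gg0,\qquad\bPi=\bP^{-1}.
\]
By (L), $\dot\bP=\bF(s,\bU)-k\varepsilon I\le\bF(s,\bP)$. For $0\le\tau\le\varepsilon(s)$, (L) and \eqref{eq:alg} give
\[
\frac d{d\tau}\bK(s,\bU+\tau I)=\bN-\bN\bR_{11}\bK=\bN\bN^\top>0 .
\]
From now on write $\bK=\bK(s,\bP)$. Then $\bK>\bK(s,\bU)\ge0$ and $\bK^{-1}=\Pi+\bR_{11}$. Put $\bD_1=\bPi\bC+\bS_1$ and $\bD_2=\bPi\bB+\bS_2$. Since $\dot\bPi=-\bPi\dot\bP\bPi\ge-\bPi\bF(s,\bP)\bPi$, we have
\[
\dot\bPi+\bPi\bA+\bA^\top\bPi\ge\bD_1\bK\bD_1^\top+\bD_2\bR_{22}^{-1}\bD_2^\top .
\]

Let $(y,z)$ be the state of $u\in\mathcal U$ for $f=0$, $\zeta=0$. Put $w=z+\bK\bD_1^\top y$ and $v=u+\bR_{22}^{-1}\bD_2^\top y$. By \eqref{eq:ito} and the last inequality,
\[
L_0(y,z,u)+\frac d{ds}\ip{\bPi y}{y}\ge\ip{\bK^{-1}w}{w}+\ip{\bR_{22}v}{v}\ge\delta\|v\|^2,
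\]
where $\bR_{22}\ge\delta I$ with $\delta>0$. Since $y(T)=0$ and $\bPi(0)>0$, integration gives $2J_0(0;u)\ge\delta\|v\|_2^2$.

The drift of $y$ is $(\bA-\bB\bR_{22}^{-1}\bD_2^\top)y+\bC z+\bB v$, and $\bD_2$ is bounded. Lemma \ref{lem:bsde}, applied with these coefficients, bounds $\|y\|_2$ by a constant multiple of $\|v\|_2$. The same is then true of $\|u\|_2$, which proves A3.
\end{proof}

\section{Examples}

The first example shows that A4 cannot be omitted from Theorem \ref{th:main}. The second solves the same problem by Corollary \ref{cor:general}.

\medskip
\noindent\textbf{Example 5.1.} Let $\mathcal F_0$ be trivial, $n=m=1$ and $T=2$. Consider
\begin{gather*}
dY=u\,ds+Z\,dW,\qquad Y(2)=\zeta,\\
J(\zeta;u)=\frac12\,\E\int_0^2\big(2Yu-2\E[Y]\E[u]+Z^2+u^2\big)\,ds .
\end{gather*}
Here $\bB=\bR_{11}=\bR_{22}=(1,1)$ and $\bS_2=(1,0)$, and all other data vanish. So A1, A2 and \eqref{eq:normal} hold. Since $Y(0)$ is deterministic, It\^o's formula for $(Y-\E Y)^2$ gives
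\begin{equation}\label{eq:example}
J(\zeta;u)=\tfrac12\|u\|_2^2+\tfrac12\operatorname{Var}\zeta .
\end{equation}
Thus A3 holds with $\alpha=\frac12$. However, the first Riccati equation is
\[
\dot\Upsilon=-(1+\Upsilon)^2,\qquad\Upsilon(2)=0 .
\]
Its solution $\Upsilon(s)=(2-s)/(s-1)$ blows up as $s\downarrow1$. Hence \cite[Theorem 3.3]{WZ2024} fails for the augmented Brownian filtration.

\medskip
\noindent\textbf{Example 5.2.} Apply Proposition \ref{prop:reduce} to the same data with $\kappa=1$. Then $\bPhi=(-1,0)$, $\bS_2^\flat=0$ and $\bR_{11}^\flat=0$, so A4 holds. The reduced Riccati equations have the solution $\Upsilon(s)=\widetilde\Upsilon(s)=2-s$. Theorem \ref{th:control} gives $X=0$, $u^\flat=0$ and $V^\flat=0$. By Corollary \ref{cor:general}, the optimal control is $u=0$ and $V(\zeta)=\frac12\operatorname{Var}\zeta$, in agreement with \eqref{eq:example}.

\section{Conclusion}

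For a uniformly convex problem in normal form, the inequality $P+PRP\ge cP^2$ gives global solvability of the Riccati equations, provided that $\mathcal F_0$ is nontrivial or $R_{11}\le0$. It also gives the sign and invertibility properties of the solution. The proviso cannot simply be dropped, but a suitable normalization always meets it. The optimal control and cost are therefore explicit under A1--A3 alone, and their derivation does not rely on the theory of forward LQ problems.

\end{document}
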